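\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\def\midd{\mathrel{\Vert}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Limits of the Hellinger Bounds in the Normal Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaji (2026) characterized when the Hellinger distance $h$ bounds the Kullback--Leibler divergence and the fractional Bernstein ``norm'', and verified the conditions for the normal location model.
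We determine how far they extend to normal location mixtures with identity covariance.
The norm of the true mixing variable is sub-Gaussian with scale $\sigma$, the other mixing distribution is arbitrary, and we study the worst case over all dimensions as $h\to0$.
The Bernstein bound of order $\delta\in(0,1)$ holds if and only if $\sigma^2(1+2\delta)<1$.
Its square loses a factor of order $\sqrt{\log(1/h)}$ at the threshold and an explicit power of $h$ beyond it, until it becomes infinite at $\delta\sigma^2=1$.
The worst Kullback--Leibler divergence is of order $h^2$ for $\sigma<1$, of order $h^2\sqrt{\log(1/h)}$ for $\sigma=1$, and asymptotic to $(\sigma^2-1)h^2\log(1/h^2)$ for $\sigma>1$.
It follows that, under a global entropy bound, the likelihood ratio condition in the sieve maximum likelihood theorem can be deleted for all such truths and all sieves of such mixtures exactly when $\sigma<1$.
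\end{abstract}

\section{Introduction}

Likelihood theory often needs the Hellinger distance $h(p_0,p)$ to control a stronger discrepancy between the truth $p_0$ and a model density $p$.
A bounded likelihood ratio suffices \citep{bm1998}, and so does a suitable moment inequality \citep{ws1995}.
\citet{k2026} found the exact requirements.
In particular, the squared Bernstein ``norm'' of $\delta\log(p_0/p)$ is at most a multiple of $h^2$ if and only if
\begin{equation}\label{NC}\tag{NC}
N_\delta\coloneqq P_0\biggl(\biggl[\frac{p_0}{p}\biggr]^\delta\one\biggl\{\frac{p_0}{p}>4\biggr\}\biggr)\lesssim h(p_0,p)^2.
\end{equation}
This is hard to check in a large model, because the right side can be small through cancellation.
The motivating example in that paper is the normal location family, for which every $\delta\in(0,1]$ works.
We ask how far the example extends to normal location mixtures, and what is lost where it does not.

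The closest earlier results restrict both mixing distributions.
\citet{jpw2023} assumed that both have sub-Gaussian norm with scale $\sigma$ in $\mathbb{R}^d$.
For $\sigma<1$, their Theorem 4 bounds the Kullback--Leibler divergence by a multiple of $[(1-\sigma)^{-3}\vee d^3]h^2$.
For $\sigma>1$, their Theorem 5 shows that no multiple of $h^2$ suffices, and their Theorem 7 gives the bound $(10240\sigma^4+652)h^2\log(4/h^2)$.
These results leave the case $\sigma=1$ undecided.
For two compactly supported mixing distributions, \citet{lm2026} proved dimension-free bounds on the Kullback--Leibler and chi-square divergences.

We restrict only the truth.
This is the form needed in applications, where $p$ is an estimator, a sieve element, or a draw from a prior.
For small $h$, the worst case over all dimensions is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll@{\qquad}ll}
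\hline
\multicolumn{2}{l}{Squared Bernstein ``norm'', $0<\delta<1$}&\multicolumn{2}{l}{Kullback--Leibler divergence}\\
\hline
$\sigma^2<\frac1{1+2\delta}$&$\asymp h^2$&$\sigma<1$&$\asymp h^2$\\
$\sigma^2=\frac1{1+2\delta}$&$\asymp h^2\sqrt{\log(1/h)}$&$\sigma=1$&$\asymp h^2\sqrt{\log(1/h)}$\\
$\frac1{1+2\delta}<\sigma^2<\frac1\delta$&$h^{2\vartheta+o(1)}$&$\sigma>1$&$\sim(\sigma^2-1)h^2\log(1/h^2)$\\
$\sigma^2\geq\frac1\delta$&$\infty$&&\\
\hline
\end{tabular}
\end{center}
The exponent $\vartheta\in(0,1)$ is given in Theorem \ref{thm:BN}.
The left half also holds for $\delta=1$, which corresponds to the chi-square divergence, except that at $\sigma^2=1/3$ we prove only the upper bound.
For $\sigma<1$, the best limiting Kullback--Leibler multiple lies between $(1+\sigma^2)/(1-\sigma^2)$ and $2/(1-\sigma^2)$.
These two numbers differ by one.

The obstacle is that we have no control on the gradient of $\log p$.
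We never differentiate it.
The ratio of $p$ to the normal density has convex sublevel sets, and the Gaussian isoperimetric inequality remains valid inside a convex set.
There, only the gradient of the truth matters.
The lower bounds come from sparse mixtures on the line.

Section \ref{sec:def} fixes notation and states the results we borrow.
Section \ref{sec:bounds} states the two main theorems and proves their upper bounds.
Section \ref{sec:comp} gives the matching examples and relates them to earlier conditions.
Section \ref{sec:mle} treats sieve maximum likelihood, and Section \ref{sec:conc} records what remains open.

\section{Definition}\label{sec:def}

We use the conventions of \citet{k2026}:
\begin{gather*}
h(p_0,p)^2=\int(\sqrt{p_0}-\sqrt p)^2,\qquad
K(p_0\midd p)=P_0\log\frac{p_0}{p},\qquad
V_k(p_0\midd p)=P_0\Bigl|\log\frac{p_0}{p}\Bigr|^k,\\
\lVert f\rVert_{P_0,B}^2=2P_0(e^{|f|}-1-|f|).
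\end{gather*}
Theorems 1 and 2 of that paper give, for $\delta\in(0,1]$ and $k\geq2$,
\begin{gather}
(1-4^{-\delta})^2N_\delta\leq\bigl\lVert\delta\log\tfrac{p_0}{p}\bigr\rVert_{P_0,B}^2\leq18\delta h(p_0,p)^2+2N_\delta,\label{eq:kaji}\\
V_k(p_0\midd p)\leq\tfrac{\Gamma(k+1)}{2\delta^k}\bigl\lVert\delta\log\tfrac{p_0}{p}\bigr\rVert_{P_0,B}^2,\qquad
K(p_0\midd p)\geq\tfrac13P_0\bigl(\log\tfrac{p_0}{p}\one\{\tfrac{p_0}{p}>4\}\bigr).\label{eq:kaji2}
\end{gather}

Let $\gamma$ be the standard normal distribution on $\mathbb{R}^d$ and $\varphi$ its density.
Let $\Phi$ be the univariate normal distribution function and $\bar\Phi=1-\Phi$.

\begin{defn}[Mixture and tail class]
A \emph{normal mixture} is a density $\int\varphi(\cdot-\theta)d\pi(\theta)$, where $\pi$ is any probability measure on $\mathbb{R}^d$.
For $\sigma>0$ and $L\geq0$, the class $\mathcal{S}(\sigma,L)$ consists of the normal mixtures, in any dimension, whose mixing distribution $\pi_0$ satisfies
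\[
\pi_0(|\theta|>L+t)\leq e^{-t^2/(2\sigma^2)}\qquad\text{for all }t\geq0.
\]
\end{defn}

The condition of \citet{jpw2023} is the case $L=0$.
A mixing distribution supported in the ball of radius $L$ qualifies for every $\sigma>0$.

\begin{defn}[Worst-case discrepancy]
For $\eps>0$, let
\[
\omega_\delta(\eps)\coloneqq\sup\,\bigl\lVert\delta\log\tfrac{p_0}{p}\bigr\rVert_{P_0,B}^2,\qquad
\omega_K(\eps)\coloneqq\sup K(p_0\midd p).
\]
Both suprema run over all dimensions, all $p_0\in\mathcal{S}(\sigma,L)$, and all normal mixtures $p$ with $h(p_0,p)\leq\eps$.
\end{defn}

Constants, including those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, may depend on $\sigma$, $L$, and other fixed parameters.
They never depend on $d$, $p_0$, $p$, or $\eps$.
We write
\[
\kappa\coloneqq\frac{1+\sigma^2}{2\sigma^2},\qquad
\delta_*\coloneqq\frac{(1-\sigma^2)_+}{2\sigma^2},\qquad
m_*\coloneqq1+\delta_*=\kappa\vee1,\qquad
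I(m)\coloneqq m(2\kappa-m).
\]
Note that $2\kappa-1=\sigma^{-2}$, $m_*<2\kappa$, and $I$ is strictly decreasing on $[m_*,\infty)$.

Two classical facts are needed.
First, $\gamma$ is log-concave: $\gamma(\frac{A+A'}2)^2\geq\gamma(A)\gamma(A')$ for convex sets $A$ and $A'$ \citep{p1971}.
Second, let $\mu$ be a standard normal distribution conditioned on a convex set of positive measure.
Then every Borel set $A$ and its closed $a$-neighborhood $A^a$ satisfy
\begin{equation}\label{eq:iso}
\mu(A^a)\geq\Phi\bigl(\Phi^{-1}(\mu(A))+a\bigr).
\end{equation}
This is the isoperimetric inequality of \citet{bl1996}; it also follows from the contraction theorem of \citet{c2000}.

\section{The Hellinger Bounds}\label{sec:bounds}

Throughout this section, $p_0\in\mathcal{S}(\sigma,L)$, $p$ is a normal mixture, and $h=h(p_0,p)\leq\eps$ with $\eps$ small.
The mean of $\pi_0$ has norm at most $L+2\sigma$, and a common translation changes no discrepancy.
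After enlarging $L$, we may therefore assume that $\pi_0$ has mean zero.
Put
\[
F(x)\coloneqq\frac{p_0(x)}{\varphi(x)}=\int e^{\langle\theta,x\rangle-|\theta|^2/2}d\pi_0(\theta),\qquad G(x)\coloneqq\frac{p(x)}{\varphi(x)}.
\]
Both are positive, have convex logarithms, and integrate to one under $\gamma$.
By Jensen's inequality, $F\geq\exp(-\frac12\int|\theta|^2d\pi_0)\geq c_0$ for a constant $c_0\in(0,1]$.
By Markov's inequality, $\gamma(G\leq2)\geq1/2$.

We measure the tail of the likelihood ratio by
\[
T(t)\coloneqq\int(e^{-t}F-G)_+d\gamma,\qquad t>0.
\]
For every real $z$, we have $(1-z)^2-(1-e^{-t})(1-e^tz^2)=e^t(z-e^{-t})^2\geq0$.
Taking $z=\sqrt{G/F}$ gives
\begin{equation}\label{eq:T}
T(t)\leq\frac{h^2}{e^t-1}.
\end{equation}

\subsection{Three Regions of the Sample Space}

We treat separately the points where $F$ is steep, the points where $G$ is small, and the rest.

\begin{prop}[Steep region]\label{prop:steep}
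Fix $\bar m\in(1,2\kappa)$.
There is a constant $C$ such that for all $m\in[1,\bar m]$ and $b\geq0$,
\[
\int F^m\one\{|\nabla\log F|\geq b\}d\gamma\leq\exp\bigl(-\tfrac12I(m)b^2+C(1+b)\bigr).
\]
\end{prop}

\begin{proof}
Let $a=2\kappa-m=\sigma^{-2}-(m-1)$, which is bounded away from zero.
The vector $\nabla\log F(x)$ is the posterior mean of $\theta$ given $x$, so Jensen's inequality yields
\[
F(x)e^{ab|\nabla\log F(x)|}\leq\int e^{ab|\theta|}e^{\langle\theta,x\rangle-|\theta|^2/2}d\pi_0(\theta).
\]
The $L^m(\gamma)$ norm of $x\mapsto e^{\langle\theta,x\rangle-|\theta|^2/2}$ is $e^{(m-1)|\theta|^2/2}$.
By Minkowski's inequality, the tail condition, and $t\leq e^t$,
\begin{align*}
\bigl\lVert Fe^{ab|\nabla\log F|}\bigr\rVert_{L^m(\gamma)}
&\leq\int_0^\infty e^{ab(L+t)+(m-1)(L+t)^2/2}\,\frac{t}{\sigma^2}e^{-t^2/(2\sigma^2)}dt\\
&\lesssim e^{abL}\int_0^\infty e^{(ab+C_1)t-at^2/2}dt
\leq e^{ab^2/2+C_2(1+b)}.
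\end{align*}
The integral in the statement is at most $e^{-mab^2}$ times the $m$th power of this norm, and $ma=I(m)$.
\end{proof}

The next proposition replaces a tail assumption on the second mixing distribution.
It uses the principle that a convex function of a normal vector has a light lower tail regardless of its Lipschitz constant; see \citet{pv2018}.

\begin{prop}[Low region]\label{prop:low}
For every $m\in(1,2\kappa)$, there is a constant $w_0\in(0,1)$ such that
\[
\int F^mG^{1-m}\one\{G<w_0\}d\gamma=O(\eps^3).
\]
\end{prop}

\begin{proof}
Let $\rho=c_0/8$ and $a_j=\gamma(G\leq2\rho^j)$.
Then $a_0\geq1/2$.
On $\{G\leq c_0/4\}$ we have $(\sqrt F-\sqrt G)^2\geq c_0/4$, so $a_1\leq4\eps^2/c_0\leq\eps/2$.
Since $\log G$ is convex and $\gamma$ is log-concave, $a_j^2\geq a_{j-1}a_{j+1}$.
Hence $a_j\leq\eps^j$ for all $j$.
For fixed $Q>0$ and $J\geq1$, it follows that
\[
\int G^{-Q}\one\{G\leq2\rho^J\}d\gamma\leq\sum_{j\geq J}(2\rho^{j+1})^{-Q}\eps^j=O(\eps^J).
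\]
Pick $\bar m\in(m,2\kappa)$.
Proposition \ref{prop:steep} with $b=0$ bounds $\int F^{\bar m}d\gamma$ by a constant.
Now apply H\"older's inequality with $Q=(m-1)\bar m/(\bar m-m)$, choose $J$ with $J(1-m/\bar m)\geq3$, and set $w_0=2\rho^J$.
\end{proof}

The remaining region is
\[
R\coloneqq\{|\nabla\log F|\leq b,\ G\geq w_0\},\qquad\text{with}\qquad T_R(t)\coloneqq\int_R(e^{-t}F-G)_+d\gamma.
\]
The following is the main step.
It bounds the far tail by a multiple of the near tail, and this is what preserves the factor $h^2$.

\begin{prop}[Regular region]\label{prop:reg}
Let $b\geq0$, $w_0>0$, $\eta\in(0,1]$, and $B=b+3/(w_0\sqrt{2\eta})$.
If $6T(s)\leq\bar\Phi(y)$, then for every $r\geq0$,
\begin{equation}\label{eq:reg}
T_R(s+r)\leq e^\eta\,T(s)\exp\Bigl(-\frac{yr}{B}-\frac{r^2}{2B^2}\Bigr).
\end{equation}
\end{prop}

\begin{proof}
We add a coordinate $w>0$.
Let $\nu$ be the product of $\gamma$ and the Lebesgue measure, and let $v(x,w)=\log F(x)-\log w$, which is convex.
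For $j\geq0$, put $w_j=w_0+3j$ and
\begin{align*}
E_j&=\{(x,w):G(x)\leq w,\ w_j\leq w\leq w_j+3\},\\
A_j&=E_j\cap\{v>s+r,\ |\nabla\log F|\leq b\},\qquad D_j=E_j\cap\{v>s\}.
\end{align*}
The set $E_j$ is convex, and $\nu(E_j)\geq\gamma(G\leq2)\geq1/2$.
Since $(e^{-t}F-G)_+$ is the length of $\{w:G\leq w,\ v>t\}$,
\begin{equation}\label{eq:sum}
T_R(s+r)\leq\sum_j\nu(A_j),\qquad\sum_j\nu(D_j)\leq T(s).
\end{equation}

Fix $j$ and use the coordinates $(x,z)$, where $z=\sqrt{2\eta}\,(w-w_j)/3$.
On $E_j$ we have $e^{-\eta}\leq e^{-z^2/2}\leq1$.
Let $d\mu=Z^{-1}e^{-z^2/2}\one_{E_j}d\nu$ be a probability measure, so that $Z\geq e^{-\eta}/2\geq1/6$.
In these coordinates, $\mu$ is the standard normal distribution on $\mathbb{R}^{d+1}$ conditioned on a convex set.
Moreover, $\mu(D_j)\leq6T(s)$, so $\mu(D_j)=\bar\Phi(y_j)$ for some $y_j\in[y,\infty]$.

At every point of $A_j$, the gradient of $v$ with respect to $(x,z)$ has norm at most $B$.
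A convex function lies above its tangent planes, so every point of $E_j$ within distance $r/B$ of a point of $A_j$ belongs to $D_j$.
Thus (\ref{eq:iso}) gives $\mu(A_j)\leq\bar\Phi(y_j+r/B)$.
For $a\geq0$,
\[
\bar\Phi(y_j+a)=\int_{y_j}^\infty\varphi(u)e^{-ua-a^2/2}du\leq\bar\Phi(y_j)e^{-ya-a^2/2}.
\]
Therefore
\[
\nu(A_j)\leq e^\eta Z\mu(A_j)\leq e^\eta\nu(D_j)e^{-yr/B-r^2/(2B^2)}.
\]
Sum over $j$ and use (\ref{eq:sum}).
\end{proof}

We now choose the parameters for both theorems.
Fix $m\in(1,2\kappa)$, $\eta\in(0,1]$, and $s_0\in(0,\log2]$, and take $w_0$ from Proposition \ref{prop:low}.
Let
\[
H\coloneqq\log\frac1{\eps^2},\qquad b_0\coloneqq\sqrt{\frac{2H}{I(m_*)}},\qquad s_*\coloneqq(\sigma^2-1)_+H.
\]
Since $I(m_*)$ equals $\kappa^2$ for $\sigma\leq1$ and $\sigma^{-2}$ for $\sigma\geq1$, we have $H+s_*=m_*^2b_0^2/2$.

Let $b=b_0+C_0$ and $S=\{|\nabla\log F|>b\}$.
For large $b$, Proposition \ref{prop:steep} bounds $\int_SF^{m_*+1/b}d\gamma$ by $\exp(-I(m_*)b^2/2+C'(1+b))$, where $C'$ does not depend on $C_0$.
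Also, $I(m_*)b^2/2\geq H+I(m_*)C_0b_0$.
The choice $C_0=(C'+1)/I(m_*)$ therefore gives
\begin{equation}\label{eq:S}
b\int_SF^{m_*+1/b}d\gamma=o(\eps^2).
\end{equation}

Finally, let $y=m_*b_0-1$.
For $s\geq s_*+s_0$, inequality (\ref{eq:T}) gives $T(s)\lesssim e^{-m_*^2b_0^2/2}=o(\bar\Phi(y))$.
Hence, for small $\eps$,
\begin{equation}\label{eq:valid}
\text{(\ref{eq:reg}) holds for all }s\geq s_*+s_0,\quad\text{with }B=b_0+O(1)\text{ and }y=m_*B+O(1).
\end{equation}
Apply it at $s_1\coloneqq s_*+\log2$, where $T(s_1)\leq\eps^2e^{-s_*}$, and substitute $r=Bu$.
For $l\in[1,2]$, we obtain
\begin{equation}\label{eq:master}
\int_{s_1}^\infty e^{lt}T_R(t)dt\lesssim\eps^2e^{(l-1)s_*}B\int_0^\infty e^{(lB-y)u-u^2/2}du.
\end{equation}
The thresholds in both theorems come from the sign of $lB-y=(l-m_*)B+O(1)$.

\subsection{Bernstein ``Norm''}

For $\delta>0$, the inequality $\delta<\delta_*$ is the same as $\sigma^2(1+2\delta)<1$.

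\begin{thm}[Bernstein ``norm'']\label{thm:BN}
Let $\sigma>0$, $L\geq0$, and $\delta\in(0,1]$.
As $\eps\to0$, the following hold.
\begin{enumerate}[(i)]
\item If $\delta<\delta_*$, then $\omega_\delta(\eps)\asymp\eps^2$.
\item If $\delta=\delta_*$, then $\omega_\delta(\eps)\lesssim\eps^2\sqrt{\log(1/\eps)}$. If also $\delta<1$, this is the exact order.
\item If $\delta_*<\delta<\sigma^{-2}$, then $\omega_\delta(\eps)=\eps^{2\vartheta+o(1)}$, where
\[
\vartheta=\frac{I(1+\delta)}{I(1+\delta_*)}=\frac{(1+\delta)(1-\delta\sigma^2)}{(1+\delta_*)(1-\delta_*\sigma^2)}\in(0,1).
\]
\item If $\delta\geq\sigma^{-2}$, then $\omega_\delta(\eps)=\infty$ for every $\eps>0$.
\end{enumerate}
The lower bounds hold already for $d=1$ and $L=0$.
\end{thm}

\begin{rem}
Since $e^x+e^{-x}-2\leq2(e^{|x|}-1-|x|)\leq2(e^x+e^{-x}-2)$, the squared ``norm'' for $\delta=1$ is within a factor of two of $\chi^2(p_0\midd p)=\int(p_0-p)^2/p$.
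Thus, the worst chi-square divergence is of order $\eps^2$ for $\sigma^2<1/3$.
For $1/3<\sigma^2<1$, it has exponent $\vartheta=8\sigma^2(1-\sigma^2)/(1+\sigma^2)^2$.
\end{rem}

\begin{proof}
The lower bounds are Examples \ref{exa:loc}--\ref{exa:many} below.
By (\ref{eq:kaji}), it suffices for the upper bounds to estimate
\[
N_\delta=\int F^mG^{1-m}\one\{F>4G\}d\gamma,\qquad m=1+\delta<2\kappa.
\]
The region $\{G<w_0\}$ contributes $O(\eps^3)$ by Proposition \ref{prop:low}.

On $S\cap\{G\geq w_0\}$, the integrand is at most $w_0^{1-m}F^m$.
If $m\leq m_*$, this region contributes $o(\eps^2)$ by (\ref{eq:S}) and $F\geq c_0$.
If $m>m_*$, it contributes at most $\exp(-I(m)b_0^2/2+O(b_0))=\eps^{2\vartheta+o(1)}$ by Proposition \ref{prop:steep}.

It remains to treat $R$.
When $f=\log(F/G)>\log4$, integrating over $t\in[f-\log2,f]$ and using $m\leq2$ gives
\[
\int_{\log2}^\infty e^{mt}(e^{-t}F-G)_+dt\geq Ge^{mf}\int_0^{\log2}e^{-mu}(e^u-1)du\geq\tfrac1{14}F^mG^{1-m}.
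\]
So $R$ contributes at most $14\int_{\log2}^\infty e^{mt}T_R(t)dt$.
We apply (\ref{eq:master}) with $l=m$.

(i) Here $s_*=0$ and $mB-y=-(m_*-m)B+O(1)$.
The integral over $u$ is $O(1/B)$, and the contribution is $O(\eps^2)$.

(ii) Here $s_*=0$ and $mB-y=O(1)$.
The contribution is $O(\eps^2B)=O(\eps^2\sqrt H)$.

(iii) By (\ref{eq:T}), the integral over $t\in[\log2,s_1]$ is $O(\eps^2e^{(m-1)s_*})$.
Together with (\ref{eq:master}), the contribution is at most
\[
\exp\bigl(-H+(m-1)s_*+\tfrac12(m-m_*)^2b_0^2+O(b_0)\bigr).
\]
In units of $b_0^2/2$, the pair $(H,s_*)$ is $(\kappa^2,0)$ for $\sigma\leq1$ and $(2\kappa-1,2-2\kappa)$ for $\sigma\geq1$.
In both cases the exponent simplifies to $-I(m)b_0^2/2+O(b_0)$, which gives $\eps^{2\vartheta+o(1)}$.
\end{proof}

\subsection{Kullback--Leibler Divergence and Variation}

For $\sigma<1$, Theorem \ref{thm:BN} (i) with any $\delta<\delta_*\wedge1$ and (\ref{eq:kaji2}) show that, for every $k\geq2$ and all small $h$,
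\begin{equation}\label{eq:V}
V_k(p_0\midd p)\lesssim h(p_0,p)^2.
\end{equation}
For the divergence, we can also track the multiple.

\begin{thm}[Kullback--Leibler divergence]\label{thm:KL}
Let $\sigma>0$ and $L\geq0$.
As $\eps\to0$, the following hold.
\begin{enumerate}[(i)]
\item If $\sigma<1$, then
\[
2\vee\frac{1+\sigma^2}{1-\sigma^2}\leq\liminf\frac{\omega_K(\eps)}{\eps^2}\leq\limsup\frac{\omega_K(\eps)}{\eps^2}\leq\frac2{1-\sigma^2}.
\]
\item If $\sigma=1$, then $\omega_K(\eps)\asymp\eps^2\sqrt{\log(1/\eps)}$.
\item If $\sigma>1$, then $\omega_K(\eps)\sim(\sigma^2-1)\eps^2\log(1/\eps^2)$.
\end{enumerate}
The lower bounds hold already for $d=1$ and $L=0$.
\end{thm}

\begin{rem}
If $\pi_0$ is supported in a ball of radius $L$, we may let $\sigma\downarrow0$.
Then $K(p_0\midd p)\leq(2+o(1))h^2$ as $h\to0$, uniformly over all dimensions and all normal mixtures $p$.
The constant $2$ is that of the normal location model.
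\end{rem}

\begin{proof}
The lower bounds are Examples \ref{exa:loc} and \ref{exa:two}.
Let $\psi(z)=z\log z-z+1\geq0$, so that $K(p_0\midd p)=\int G\psi(F/G)d\gamma$.
For $z\leq1$, comparing second derivatives gives $\psi(z)\leq2(1-\sqrt z)^2$.
Where $F>G$, direct integration gives
\[
G\psi(F/G)=\int_0^\infty e^t(e^{-t}F-G)_+dt,\qquad
(\sqrt F-\sqrt G)^2=\frac12\int_0^\infty e^{t/2}(e^{-t}F-G)_+dt.
\]
These are cases of a standard representation of $f$-divergences \citep[Proposition 3]{sv2016}.

Where $F>G$, we also have $G\psi(F/G)\leq F\log(F/G)$.
On $\{G<w_0\}$, bound this by $F^mG^{1-m}/(m-1)$.
On $S\cap\{G\geq w_0\}$, bound it by $bF(F/w_0)^{1/b}\lesssim bF^{m_*+1/b}$.
By Proposition \ref{prop:low} and (\ref{eq:S}), both regions contribute $o(\eps^2)$.
Writing $h_-^2$ for the part of $h^2$ from $\{F\leq G\}$, we obtain
\begin{equation}\label{eq:K}
K(p_0\midd p)\leq2h_-^2+\int_0^\infty e^tT_R(t)dt+o(\eps^2),\qquad
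h^2=h_-^2+\frac12\int_0^\infty e^{t/2}T(t)dt.
\end{equation}

(i) Fix $A>2/(1-\sigma^2)=(2\kappa-1)/(\kappa-1)$.
The function $W(t)=e^t-\frac A2e^{t/2}$ is negative before $t_A=2\log(A/2)>0$ and positive after it.
Moreover,
\[
\int_0^\infty W(t)e^{-\kappa t}dt=\frac1{\kappa-1}-\frac A{2\kappa-1}<0.
\]
We can therefore fix $k\in(1,\kappa)$ and small $\eta$ and $s_0<t_A$ such that
\[
\Delta\coloneqq\int_{s_0}^{t_A}W(t)e^{-kt}dt+e^\eta\int_{t_A}^\infty W(t)e^{-kt}dt<0.
\]
Here $s_*=0$ and $y/B\to\kappa$.
For small $\eps$, (\ref{eq:valid}) thus gives $e^{kt}T_R(t)\leq e^\eta e^{ks}T(s)$ whenever $s_0\leq s\leq t$.
Let $\lambda=\inf_{s_0\leq s\leq t_A}e^{ks}T(s)$.
Then $T(t)\geq\lambda e^{-kt}$ on $[s_0,t_A]$, and $T_R(t)\leq e^\eta\lambda e^{-kt}$ on $[t_A,\infty)$.
Since $T_R\leq T$,
\[
\int_0^\infty e^tT_R\,dt-\frac A2\int_0^\infty e^{t/2}T\,dt\leq\int_{s_0}^{t_A}WT\,dt+\int_{t_A}^\infty WT_R\,dt\leq\lambda\Delta\leq0.
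\]
By (\ref{eq:K}) and $A>2$, we conclude that $K(p_0\midd p)\leq Ah^2+o(\eps^2)$.

(ii) and (iii) The identity in (\ref{eq:K}) gives $\int_0^{\log2}e^tT\,dt\leq2\sqrt2\,h^2$.
By (\ref{eq:T}),
\[
\int_{\log2}^{s_1}e^tT\,dt\leq\eps^2\log(e^{s_1}-1)\leq\eps^2s_1.
\]
By (\ref{eq:master}) with $l=m_*=1$, the integral of $e^tT_R$ beyond $s_1$ is $O(\eps^2\sqrt H)$.
Hence $K(p_0\midd p)\leq\eps^2[(\sigma^2-1)H+O(\sqrt H)]$, which covers both cases.
\end{proof}

\section{Comparison}\label{sec:comp}

\subsection{Matching Lower Bounds}

All examples have $d=1$ and $p_0\in\mathcal{S}(\sigma,0)\subset\mathcal{S}(\sigma,L)$.
By (\ref{eq:kaji}), a lower bound on $N_\delta$ is also one on the squared Bernstein ``norm'', up to a constant.

\begin{exa}[Normal location model]\label{exa:loc}
Let $P_0=N(0,1)$ and $P=N(2\eps,1)$.
Then $h^2=2-2e^{-\eps^2/2}\leq\eps^2$ and $K(p_0\midd p)=2\eps^2$.
The squared ``norm'' is at least $\delta^2V_2(p_0\midd p)\geq4\delta^2\eps^2$.
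This gives the lower bound in Theorem \ref{thm:BN} (i) and the constant $2$ in Theorem \ref{thm:KL} (i).
Note that $2\geq(1+\sigma^2)/(1-\sigma^2)$ when $\sigma^2\leq1/3$.
\end{exa}

The next pair is the sparse mixture of signal detection \citep{i1997,dj2004}, whose Hellinger exponent is known \citep{cw2014}.
The counterexample of \citet[Theorem 5]{jpw2023} is of the same kind.
What is new is that it matches the upper bounds above, which cover every dimension and every second mixture.

\begin{exa}[One distant component]\label{exa:two}
Let $p=\varphi$ and $p_0=(1-\alpha)\varphi+\alpha\varphi(\cdot-b)$, where $\alpha=e^{-b^2/(2\sigma^2)}$ and $b\to\infty$.
Then
\[
\frac{p_0}{p}=1-\alpha+Y,\qquad Y(x)=e^{b(x-\kappa b)}.
\]
For $m=1+\delta\geq\kappa$ and large $b$, completing the square gives
\begin{equation}\label{eq:lowN}
N_\delta\geq\int Y^m\one\{Y>4\}d\gamma=e^{-I(m)b^2/2}\,\Phi\Bigl((m-\kappa)b-\frac{\log4}b\Bigr)\geq\frac13e^{-I(m)b^2/2}.
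\end{equation}

\emph{Case $1/3<\sigma^2<1$, that is, $1<\kappa<2$.}
Under $\gamma$, the variable $Y$ has density $c_bz^{-1-\kappa}e^{-(\log z)^2/(2b^2)}$ at $z>0$, where $c_b=\varphi(\kappa b)/b$.
Replacing $\sqrt{1-\alpha+Y}$ by $\sqrt{1+Y}$ changes $h$ by at most $\alpha$, and $\alpha^2=e^{-(2\kappa-1)b^2}=o(c_b)$.
Monotone convergence and Fatou's lemma give, respectively,
\[
\frac{h^2}{c_b}\to\int_0^\infty\frac{(\sqrt{1+z}-1)^2}{z^{1+\kappa}}dz,\qquad
\liminf\frac{K(p_0\midd p)}{c_b}\geq\int_0^\infty\frac{\psi(1+z)}{z^{1+\kappa}}dz.
\]
Integrate by parts twice.
Apart from the common factor $1/[\kappa(\kappa-1)]$, the integrals are $\frac12\mathrm{B}(2-\kappa,\kappa-\frac12)$ and $\mathrm{B}(2-\kappa,\kappa-1)$, where $\mathrm{B}$ is the beta function.
The second divided by the first is
\[
\mathrm{B}(\delta_*,\tfrac12)=\frac1{\delta_*}+\int_0^1u^{\delta_*-1}\bigl[(1-u)^{-1/2}-1\bigr]du\geq\frac1{\delta_*}+1=\frac{1+\sigma^2}{1-\sigma^2}.
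\]
By continuity, we can choose $b=b(\eps)\to\infty$ with $h=\eps$.
This completes Theorem \ref{thm:KL} (i).
For this choice, $b\asymp\sqrt{\log(1/\eps)}$ and $e^{-I(m_*)b^2/2}\asymp b\eps^2$.
Thus (\ref{eq:lowN}) gives $N_\delta\gtrsim b\eps^2$ for $\delta=\delta_*$ and $N_\delta\gtrsim\eps^{2\vartheta}$ for $\delta>\delta_*$.

\emph{Case $\sigma\geq1$.}
Since $p_0\geq(1-\alpha)p$, we have $h^2\leq2-2\sqrt{1-\alpha}$.
Choose $b$ so that this bound equals $\eps^2$.
Then $e^{-I(m_*)b^2/2}=\alpha\sim\eps^2$, and (\ref{eq:lowN}) gives $N_\delta\gtrsim\eps^{2\vartheta}$ for $\delta<\sigma^{-2}$.
Next, $\log(p_0/p)\geq\log(1-\alpha)+(\log Y)_+$.
With $\xi\sim N(0,1)$, it follows that
\[
K(p_0\midd p)\geq\log(1-\alpha)+\alpha\,\mathbb{E}\bigl[(1-\kappa)b^2+b\xi\bigr]_+.
\]
For $\sigma=1$, the expectation is $b/\sqrt{2\pi}\asymp\sqrt{\log(1/\eps)}$.
For $\sigma>1$, it is at least $(1-\kappa)b^2=(\sigma^2-1)\log(1/\alpha)$.
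This completes Theorem \ref{thm:KL} (ii) and (iii).

The lower bounds in Theorem \ref{thm:BN} (ii) and (iii) concern only $\delta_*<1$, that is, $\sigma^2>1/3$.
The two cases therefore cover them.
\end{exa}

\begin{exa}[Many distant components]\label{exa:many}
Let $\delta\geq\sigma^{-2}$, so that $I(m)\leq0$ for $m=1+\delta$.
Let $p=\varphi$.
Let $\pi_0$ put mass $\alpha_j=\frac12e^{-(b+j)^2/(2\sigma^2)}$ at $b+j$ for $j\geq0$, and the rest at zero.
For large $b$, we have $\alpha_{j+1}\leq\alpha_j/2$.
Hence $p_0\in\mathcal{S}(\sigma,0)$, and $h^2\leq4\alpha_0$ is as small as we like.
However,
\[
\int\Bigl(\frac{p_0}{\varphi}\Bigr)^md\gamma\geq\sum_j\int\Bigl(\frac{\alpha_j\varphi(\cdot-b-j)}{\varphi}\Bigr)^md\gamma=2^{-m}\sum_je^{-I(m)(b+j)^2/2}=\infty.
\]
Thus $N_\delta=\infty$, which proves Theorem \ref{thm:BN} (iv).
\end{exa}

\subsection{Earlier Conditions and Bounds}

\citet{k2026} used densities on the unit interval to show that (\ref{NC}) depends on $\delta$ and is not implied by a uniform bound on $P_0(p_0/p)$.
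Both gaps occur among normal mixtures, and the first occurs at every exponent.
Given $\delta_0\in(0,1)$, take $\sigma^2=1/(1+2\delta_0)$.
Then (\ref{NC}) holds uniformly for small $h$ exactly when $\delta<\delta_0$.
Yet Theorem \ref{thm:BN} (iii) with $\delta=1$ shows that $P_0(p_0/p)\to1$ uniformly as $h\to0$.

The restriction to small $h$ cannot simply be dropped when $p$ is arbitrary, as $N(\theta,1)$ with $\theta\to\infty$ shows.
It can be dropped if $p$ also belongs to $\mathcal{S}(\sigma,L)$.
In that case, convexity gives $K(p_0\midd p)\leq\frac12\iint|\theta-\theta'|^2d\pi_0(\theta)d\pi(\theta')\lesssim1$.
For $\sigma<1$, Theorem \ref{thm:KL} (i) then yields
\[
K(p_0\midd p)\leq C(\sigma,L)\,h(p_0,p)^2\qquad\text{for all }p_0,p\in\mathcal{S}(\sigma,L)\text{ on the same space}.
\]
This removes the dimension from Theorem 4 of \citet{jpw2023} and extends the dimension-free comparison of \citet{lm2026} to unbounded supports.
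We make no claim on the size of this global constant.

\section{Application to Maximum Likelihood Estimation}\label{sec:mle}

Let $X_1,X_2,\dots$ be independent draws from $P_0$ with empirical measure $\mathbb{P}_n$.
Consider sieves $\mathcal{P}_n$, elements $p_n\in\mathcal{P}_n$, and positive numbers $\eps_n\to0$ such that
\begin{equation}\label{eq:sieve}
h(p_0,p_n)\leq\eps_n,\qquad\int_0^{\eps_n}\sqrt{1+\log N_{[]}(u,\mathcal{P}_n,h)}\,du\leq\sqrt n\,\eps_n^2,
\end{equation}
where $N_{[]}$ is the bracketing number.
Let $\hat p_n\in\mathcal{P}_n$ satisfy $\mathbb{P}_n\log\hat p_n\geq\mathbb{P}_n\log p_n-O_P(\eps_n^2)$.
Theorem 8 of \citet{k2026} gives $h(p_0,\hat p_n)=O_P(\eps_n)$ under the further condition%
\footnote{That theorem is stated with the entropy of a Hellinger ball in the sieve. We use only the version with the global entropy condition in (\ref{eq:sieve}), which also forces $\eps_n\geq n^{-1/2}$.}
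\begin{equation}\label{eq:Mn}
P_0\biggl(\biggl[\log\frac{p_0}{p_n}\biggr]^2\one\biggl\{\frac{p_0}{p_n}>4\biggr\}\biggr)=O(\eps_n^2).
\end{equation}
For sieves of normal mixtures, this condition can be deleted throughout $\mathcal{S}(\sigma,L)$ if and only if $\sigma<1$.

\begin{thm}[Sieves of normal mixtures]\label{thm:mle}
The following hold.
\begin{enumerate}[(i)]
\item Let $p_0\in\mathcal{S}(\sigma,L)$ with $\sigma<1$, and let $\mathcal{P}_n$ be any sets of normal mixtures satisfying (\ref{eq:sieve}).
Then $h(p_0,\hat p_n)=O_P(\eps_n)$ and $K(p_0\midd\hat p_n)=O_P(\eps_n^2)$.
\item There are a fixed $p_0\in\mathcal{S}(1,0)$ on the line and sets $\mathcal{P}_n$ of two normal mixtures satisfying (\ref{eq:sieve}) for which the exact maximum likelihood estimator has $h(p_0,\hat p_n)/\eps_n\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{rem}
Part (ii) uses widely separated atoms, a device also used by \citet{bjpr2022} for smoothed empirical measures, where the same threshold $\sigma=1$ appears.
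\end{rem}

\begin{proof}
(i) Condition (\ref{eq:Mn}) follows from (\ref{eq:V}) with $k=2$, so the Hellinger rate holds.
Then apply Theorem \ref{thm:KL} (i) to $p=\hat p_n$.

(ii) Let $\theta_0=0$ and $\theta_j\geq\theta_{j-1}+2$, to be chosen recursively.
Put $\alpha_0=1$ and $\alpha_j=\frac12e^{-\theta_j^2/2}$ for $j\geq1$.
Then $\alpha_{j+1}\leq\alpha_j/2$, so $Z=\sum_j\alpha_j\in[1,2]$.
Let $\pi_0$ put mass $\alpha_j/Z$ at $\theta_j$.
For $j\geq1$, we have $\pi_0(\theta\geq\theta_j)\leq2\alpha_j=e^{-\theta_j^2/2}$, so $p_0\in\mathcal{S}(1,0)$.

Let $q_j$ be the mixture obtained by conditioning $\pi_0$ on $\{\theta<\theta_j\}$.
Since $p_0\geq(1-2\alpha_j)q_j$, we have $h(p_0,q_j)^2\leq4\alpha_j$.
Write $a=\theta_{j-1}$ and $b=\theta_j$.
For $x\geq b+a+1$, the bounds $q_j(x)\leq\varphi(x-a)$ and $p_0(x)\geq\frac12\alpha_j\varphi(x-b)$ give
\[
\log\frac{p_0(x)}{q_j(x)}\geq b-a-\frac{a^2}2-\log4.
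\]
This half-line has $P_0$-probability at least $\frac12\alpha_j\bar\Phi(a+1)$.
By (\ref{eq:kaji2}), we can choose $\theta_j$ so large, given $\theta_{j-1}$, that $K(p_0\midd q_j)\geq j^2\alpha_j$.

Now let $r_j=p_0(\cdot-\tau_j)$ with $\tau_j=j\sqrt{\alpha_j}\to0$.
This is again a normal mixture.
By joint convexity of the divergence,
\[
K(p_0\midd r_j)\leq\tau_j^2/2<K(p_0\midd q_j).
\]
By Fatou's lemma, $\liminf h(p_0,r_j)^2/\tau_j^2\geq\int[(\sqrt{p_0})']^2>0$.

For fixed $j$, the function $\log(r_j/q_j)$ is $P_0$-integrable and has positive mean.
By the law of large numbers, the likelihood over $\{q_j,r_j\}$ is maximized at $r_j$ with probability tending to one.
Let $j=j(n)\to\infty$ so slowly that this remains true and $4n\alpha_j\geq1+\log2$.
Then $\mathcal{P}_n=\{q_j,r_j\}$, $p_n=q_j$, and $\eps_n=2\sqrt{\alpha_j}$ satisfy (\ref{eq:sieve}), while $h(p_0,r_j)/\eps_n\to\infty$.
\end{proof}

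The passage from the Hellinger rate to the Kullback--Leibler rate in (i) does not use how $\hat p_n$ was computed.
For $\sigma<1$, it applies to any Hellinger-consistent estimator whose values are normal mixtures.
In particular, Hellinger rates in probability for the unrestricted nonparametric maximum likelihood estimator, such as those of \citet{sg2020}, carry over without an added logarithm.
Likewise, for any prior on normal mixtures, a lower bound on the mass of small Hellinger balls around such a truth gives one for Kullback--Leibler neighborhoods.

\section{Conclusion}\label{sec:conc}

Near a truth in $\mathcal{S}(\sigma,L)$, the Hellinger bounds of the normal location model extend to all normal mixtures, with constants free of the dimension, up to exact thresholds.
The Bernstein bound of order $\delta\in(0,1)$ holds uniformly over the class if and only if $\sigma^2(1+2\delta)<1$, and the Kullback--Leibler bound if and only if $\sigma<1$.
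The latter is also the threshold for deleting the likelihood ratio condition from the sieve theorem.

Two questions remain.
At $(\delta,\sigma^2)=(1,1/3)$, we know only that $\omega_\delta(\eps)$ lies between multiples of $\eps^2$ and $\eps^2\sqrt{\log(1/\eps)}$.
For $\sigma<1$, we have located the best limiting Kullback--Leibler multiple in an interval of length at most one but have not identified it.

\end{document}
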